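# A Rate–Memory Limit for Safe Circumnavigation by Long Chains of Unicycles with a Common Guidance Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Tripathy and Jain steer disk-shaped, constant-speed unicycles around a target with a memoryless law in which each follower measures three angles to its nearest neighbour. We ask how much faster such a formation can converge. Let a chain of $n$ followers with bounded sensing range orbit at angular rate $\bar\omega$. Suppose they share one smooth law that has $m$ memory states, acts on radius-normalised errors and does not depend on $n$. If its local exponential rate exceeds $\bar\omega\cot(\pi/(m+3))$, then in every long formation some initial error exponentially small in $n$ causes a collision, unless the interaction graph changes first. For every even $m$, we construct a law with exactly this rate that tolerates initial errors polynomially small in $n$, relative to the geometric margin of the formation. For $m=0$, the threshold is $\bar\omega/\sqrt3$, and the law of Singh, Tripathy and Jain attains it with suitable gains. The same number separates polynomial from superpolynomial overshoot for individually tuned memoryless laws with bounded slopes, when the radii are $O(n)$.

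## I. Introduction

In circumnavigation under limited target information, a few leaders know where the target is, and all other agents must infer their orbits from the motion of their neighbours. Errors travel along the same paths as this information. A law that works well for one follower can therefore be unsafe in a large group.

Circular formations of unicycles have been stabilised for identical speeds [2], for different speeds [3] and over directed graphs [4]. Singh, Tripathy and Jain [1] treat disk-shaped agents that each observe only their nearest neighbour. Their follower law uses no memory and no rate measurement. It is locally exponentially stable [1, Corollary 2], and convergence propagates along the graph from a neighbourhood of unspecified size [1, Proposition 1]. In its characteristic polynomial, the coefficient of $s$ equals $\bar\omega^2$ for all gains. This caps the rate at $\bar\omega/\sqrt3$ (Remark 2). The cap looks accidental, since the three measured angles determine the full relative state and so permit arbitrary pole placement.

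The closest earlier work concerns string stability. Amplification is unavoidable in predecessor following with identical linear controllers and two integrators in the loop [5]. This obstruction extends to classes of heterogeneous linear controllers [6] and to homogeneous nonlinear discrete-time controllers [7]. For bidirectional strings, the sensitivity bound of [8] requires an unstable or a repeated imaginary pole. None of these results applies here, because the poles of an orbiting follower, $0$ and $\pm\iota\bar\omega$, are simple. Non-amplifying lateral control of convoys is studied in [9]. A trade-off between decay rate and controller order, also optimised by equal real poles, is obtained in [10] for a different constraint, namely a monotone step response of a single loop.

We show that the cap in [1] is a property of the problem, and we determine how memory raises it. To our knowledge, no such threshold was known. The contributions are the following.

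1. *A limit on the rate:* A common smooth law with $m$ memory states and rate above $\bar\omega\cot(\pi/(m+3))$ has an exponentially small safe neighbourhood in every long formation. With the graph held fixed, we exhibit a collision in the nonlinear dynamics (Theorem 1).
2. *A matching law:* For even $m$, the limit is attained by adding $m/2$ oscillators to the law of [1]. On a fixed graph, this law converges at every depth from the whole barrier domain. From a neighbourhood of explicit polynomial order, it keeps all pairs of agents apart and preserves the nearest-neighbour graph (Theorem 2).
3. *Individually tuned followers:* If the radii are $O(n)$, memoryless laws with bounded slopes and a fixed rate above $\bar\omega/\sqrt3$ have overshoot at least $\exp(n^{1/2-o(1)})$, even if every follower is tuned separately (Theorem 3).

Sections II and III give the notation and the problem. Section IV proves the limit, Section V attains it, and Section VI treats individual tuning. Section VII gives examples and Section VIII concludes. The longer proofs are in the Appendix.

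## II. Preliminaries

*Notations:* The plane is identified with $\mathbb C$, and $\iota$ is the imaginary unit. The Euclidean norm is $|\cdot|$. For a stacked vector, $\|y\|:=\max_k|y_k|$, and block matrices carry the induced norm. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed parameters of a statement, but never on $n$ or on the formation.

*Linear systems:* For a stable transfer function $G$, let $\|G\|_\infty:=\sup_\nu|G(\iota\nu)|$. This bounds its gain on $L^2[0,t]$ for every $t$. If $A$ is Hurwitz, convolution with $e^{tA}$ maps $L^2$ boundedly into $L^2\cap L^\infty$.

*An integral:* For $1<\beta<2$ and $\operatorname{Re}a>0$,
$$\int_0^\infty\ln\Big|1+\frac{\nu^2}{a^2}\Big|\,\frac{d\nu}{\nu^{1+\beta}}=\frac{\pi\operatorname{Re}(a^{-\beta})}{\beta\sin(\pi\beta/2)}.\tag{1}$$
For $a>0$, this is the standard Mellin transform of $\ln(1+x)$. The general case follows by analytic continuation and taking real parts.

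## III. System model and problem formulation

In [1], every follower has one out-neighbour, so each path to a leader is a closed subsystem. We study one such path after its leader has reached its circle. Time is scaled so that $\bar\omega=1$. Physical rates are recovered by multiplying by $\bar\omega$.

### A. Agent model

Agent $0$ is the leader, and follower $k\in\{1,\dots,n\}$ has out-neighbour $k-1$. Agent $k$ is a disk of radius $R_s$ with centre $P_k$, heading $\gamma_k$ and constant speed $R_k$:
$$\dot P_k=R_ke^{\iota\gamma_k},\qquad\dot\gamma_k=1+w_k,\qquad w_0=0.$$
The desired motion is $P_k=\bar P_ke^{\iota t}$, where the constants $\bar P_k$ satisfy $|\bar P_k|=R_k$. The leader performs this motion. The turn centre $c_k:=P_k+\iota R_ke^{\iota\gamma_k}$ obeys $\dot c_k=-R_kw_ke^{\iota\gamma_k}$, as in [1, Lemma 2].

Define the shape $\sigma_k$ of edge $k$ and its errors by
$$\sigma_k:=\frac{\bar P_{k-1}}{\bar P_k},\qquad\chi_k:=\frac{e^{-\iota\gamma_k}(c_k-c_{k-1})}{R_k},\qquad z_k:=\gamma_{k-1}-\gamma_k-\arg\sigma_k.$$
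Differentiation gives
$$\dot\chi_k=-\iota(1+w_k)\chi_k-w_k+\sigma_ke^{\iota z_k}w_{k-1},\qquad\dot z_k=w_{k-1}-w_k.\tag{2}$$

### B. Sensing model

Follower $k$ measures the angle subtended by its out-neighbour, its bearing and its relative heading. These determine $z_k$ and the relative position
$$d_k:=e^{-\iota\gamma_k}(P_{k-1}-P_k)=R_k\big(\iota-\iota\sigma_ke^{\iota z_k}-\chi_k\big).\tag{3}$$
Measuring the three angles is thus equivalent to measuring $(\chi_k,z_k)$. We write $d_k^0:=\iota R_k(1-\sigma_k)$ for the desired value of $d_k$.

### C. Interaction graph

Fix $R_{\min}>0$ and a sensing radius $\rho>2R_s$. Throughout, the desired motion is collision-free and has the chain as its nearest-neighbour graph.

**Assumption 1 (Formation).** Every $R_k\ge R_{\min}$, and
$$\begin{aligned}&|\bar P_k-\bar P_l|>2R_s&&(k\ne l),\\&|\bar P_k-\bar P_{k-1}|<\rho&&(k\ge1),\\&|\bar P_k-\bar P_{k-1}|<|\bar P_k-\bar P_l|&&(k\ge1,\ l\ne k-1,k).\end{aligned}\tag{4}$$

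The *margin* $\mu$ is the smallest slack in (4), and $\hat R:=\max_kR_k$. For example,
$$\bar P_0=R_{\min},\qquad\bar P_k=\bar P_{k-1}+2R_s+\frac{k(\rho-2R_s)}{n+1}\tag{5}$$
has $\mu=(\rho-2R_s)/(n+1)$ and $\hat R=O(n)$.

Because the disks occupy area, most agents of a long formation are far from the target. Most edge shapes are therefore close to $1$.

**Lemma 1 (Packing).** Under Assumption 1:

(a) $|\sigma_k-1|\le\rho/R_k$ and $c\le|\sigma_k|\le C$;

(b) $\sum_{k\in I}|\sigma_k-1|\le C\sqrt\ell$ for every set $I$ of $\ell$ followers;

(c) for every $R^*$ there is $c>0$ such that, for large $n$, some run of at least $cn$ consecutive followers has all its radii above $R^*$.

*Proof.* Part (a) follows from $|\bar P_k-\bar P_{k-1}|<\rho$ and $R_k,R_{k-1}\ge R_{\min}$. Comparing areas, at most $(1+r/R_s)^2$ agents have $R_k\le r$. Hence the $j$th smallest radius is at least $c\sqrt j$, which gives (b). The boundedly many followers with $R_k\le R^*$ cut the others into boundedly many runs, which gives (c). ∎

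### D. Guidance laws

A *common law with $m$ memory states* has the form
$$w_k=F(y_k,\sigma_k),\qquad\dot\xi_k=H(y_k,\sigma_k),\qquad y_k:=(\chi_k,z_k,\xi_k)\in\mathbb R^N,\tag{6}$$
where $N:=m+3$. The maps $F,H$ do not depend on $k$ or $n$, vanish at $y=0$, and are $C^2$ on a neighbourhood of $\{0\}\times(\mathbb C\setminus\{0\})$. In particular, the gains may depend on the edge shape, but they stay bounded as $\sigma\to1$.

The linearisation of (2) and (6), with $y_0:=0$, is
$$\dot y_k=A_{\sigma_k}y_k+B_{\sigma_k}w_{k-1},\qquad w_k=K_{\sigma_k}y_k,\tag{7}$$
where $B_\sigma=(\operatorname{Re}\sigma,\operatorname{Im}\sigma,1,0,\dots,0)^\top$. The *rate* of the law is the largest $\lambda$ such that every eigenvalue of every $A_\sigma$ has real part at most $-\lambda$. Since (7) is block triangular, the same bound holds for a chain of any length.

A solution is *safe* if it exists for all $t\ge0$, tends to $y=0$, and satisfies (4) at all times with $P_k(t)$ in place of $\bar P_k$. The nearest-neighbour rule of [1] never switches along a safe solution. The *safe radius* $\delta$ is the supremum of the $r$ for which every solution with $\|y(0)\|<r$ is safe. The memory counts as part of the error. We report $\hat R\delta$, which is a length.

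**Problem (Fastest scalable law).** Call a common law *scalable* if there are $c,C$ such that $\hat R\delta\ge c\mu n^{-C}$ for all $n$ and all formations. Find the largest rate of a scalable law with $m$ memory states.

## IV. Limit on the convergence rate

Let $T_\sigma(s):=K_\sigma(sI-A_\sigma)^{-1}B_\sigma$ be the transfer function from $w_{k-1}$ to $w_k$. By Lemma 1, long formations are governed by $T:=T_1$.

Removing the input $w_k$ from (2) changes $A_1$ into $A_1+B_1K_1$. This matrix is block triangular, with characteristic polynomial $s(s^2+1)q(s)$, where $q$ is that of $\partial_\xi H(0,1)$. With $p(s):=\det(sI-A_1)$, the matrix determinant lemma gives
$$S(s):=1-T(s)=\frac{s(s^2+1)q(s)}{p(s)}.\tag{8}$$
Thus $T=1$ at $0$ and at $\pm\iota$: a follower must reproduce any shift of its neighbour's phase or turn centre. Returning to $1$ within so short a band, without leaving the unit disk, requires slow poles. Put
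$$\lambda_m:=\cot\frac{\pi}{m+3}.$$

**Lemma 2 (Phase count).** If the roots of $p$ have real parts at most $-\lambda<0$ and $\|T\|_\infty\le1$, then $\lambda\le\lambda_m$.

*Proof.* We begin with two classical properties of positive-real functions. Since $T(0)=1$ and $T(\infty)=0$, the maximum principle gives $\operatorname{Re}S>0$ in the open right half-plane. So $q$ has no root there. Near an imaginary zero $s_0$, write $S(s)\sim g(s-s_0)^j$. Positivity of $\operatorname{Re}S$ on a half-disk forces $j=1$ and $g>0$.

Let $\nu_*\in(0,1]$ be the smallest positive zero of $S(\iota\nu)$. On $(0,\nu_*)$, the principal argument of $S(\iota\nu)$ is continuous, because $\operatorname{Re}S\ge0$. It tends to $\pi/2$ at the left end and to $-\pi/2$ at the right end. Every linear factor of the numerator of (8) has nondecreasing argument on this interval. Hence $\arg p(\iota\nu)$, which is increasing, grows by at least $\pi$ on $[0,1]$. By symmetry, it grows by at least $2\pi$ on $[-1,1]$.

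Each root of $p$ contributes the angle under which it sees the segment $[-\iota,\iota]$, and this angle is at most $2\arctan(1/\lambda)$. Therefore $N\arctan(1/\lambda)\ge\pi$. ∎

A faster law thus amplifies some frequency. This alone does not imply a collision, since nonlinear terms might stop the growth at a harmless amplitude. The next theorem excludes that possibility.

**Theorem 1 (Collision above the limit).** Let a common law with $m$ memory states have rate greater than $\lambda_m$. There are $c>0$ and $n_0$ such that every formation satisfying Assumption 1 with $n\ge n_0$ has
$$\hat R\,\delta\le R_se^{-cn}.$$
More precisely, there are a follower $b$ and an initial state with $\hat R\|y(0)\|\le R_se^{-cn}$ such that, with the graph held fixed, the closed subsystem of agents $0,\dots,b$ reaches $|P_b-P_{b-1}|<2R_s$ in finite time.

*Proof.* See Appendix A. ∎

**Remark 1 (Scope).** Under the nearest-neighbour rule, this solution persists until the collision unless the graph changes first. We make no claim about the motion after such a change. The proof uses the rate only at $\sigma=1$. By Lemma 1 and continuity, it therefore suffices that the law achieve a fixed rate above $\lambda_m$ on some sequence of formations with $n\to\infty$.

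## V. A guidance law attaining the limit

### A. Guidance law design

Equality in Lemma 2 requires all roots of $p$ to be at $-\lambda_m$ and all roots of $q$ to be imaginary. This suggests using undamped oscillators as memory. Let $m$ be even, $\lambda:=\lambda_m$ and $J:=(N-1)/2$. For $1\le j\le J$, set
$$\nu_j:=\lambda\tan\frac{j\pi}{N},\qquad a_j:=\frac{2(\lambda^2+\nu_j^2)}{N\lambda},\qquad a_0:=\frac\lambda N.$$
Then $1=\nu_1<\dots<\nu_J$. Follower $k$ stores $\xi_{k2},\dots,\xi_{kJ}\in\mathbb C$, which are $m$ real states. With a barrier width $\eta\in(0,\pi)$, the law is
$$\begin{aligned}w_k&=a_1\operatorname{Re}\chi_k+\frac{a_0z_k}{1-z_k^2/\eta^2}+\sum_{j=2}^Ja_j\operatorname{Re}(\xi_{kj}+z_k),\\\dot\xi_{kj}&=-\iota\nu_j(\xi_{kj}+z_k).\end{aligned}\tag{9}$$
The first two terms are the turn-centre and barrier terms of [1]. The matrices $A:=A_\sigma$ and $K:=K_\sigma$ of this law do not depend on $\sigma$.

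**Lemma 3 (Closed loop).** Let $\Phi(s):=\big(\frac{\lambda-s}{\lambda+s}\big)^N$ and $\epsilon:=\sigma-1$. Under (9), $p(s)=(s+\lambda)^N$ and
$$T=\frac{1+\Phi}2,\qquad S=\frac{1-\Phi}2,\qquad T_\sigma=T+a_1S\,\frac{s\operatorname{Re}\epsilon+\operatorname{Im}\epsilon}{s^2+1}.\tag{10}$$

*Proof.* The solutions of $\Phi=1$ are $0,\pm\iota\nu_1,\dots,\pm\iota\nu_J$, and at these points $\Phi'=-2N\lambda/(\lambda^2-s^2)$. Also $\Phi(\infty)=-1$, because $N$ is odd. Partial fractions give the Foster expansion [11]
$$L:=\frac{1+\Phi}{1-\Phi}=\frac{a_0}s+\sum_{j=1}^J\frac{a_js}{s^2+\nu_j^2}.$$
The variables $\psi_{kj}:=\xi_{kj}+z_k$ satisfy
$$\dot\psi_{kj}=-\iota\nu_j\psi_{kj}+w_{k-1}-w_k.\tag{11}$$
In Laplace transforms, the linearisation of (2) and (9) therefore reads
$$w_k=L\,(w_{k-1}-w_k)+a_1\frac{s\operatorname{Re}\epsilon+\operatorname{Im}\epsilon}{s^2+1}\,w_{k-1}.$$
Solving for $w_k$ gives (10). Since $S$ has a pole of order $N$ at $-\lambda$, (8) gives $p=(s+\lambda)^N$. ∎

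### B. Convergence and safety analysis

Although $\|T\|_\infty=1$, an actual edge has $\sigma\ne1$ and may amplify. The packing bound keeps these excesses from accumulating.

**Lemma 4 (Propagation along the chain).** Under (9) and Assumption 1, for $0\le l<k\le n$,
$$\|T_{\sigma_{l+1}}\cdots T_{\sigma_k}\|_\infty\le C\max\{1,R_l/R_k\}\le Cn.$$

*Proof.* Take $s=\iota\nu$ with $\nu\ge0$, and put $\varsigma:=|S(\iota\nu)|$. Since $|\Phi|=1$, we have $|T|=\sqrt{1-\varsigma^2}\le1-\varsigma^2/2$. Fix a small interval $I$ around $1$ on which $\varsigma\ge c|\nu-1|$.

Outside $I$, (10) gives $|T_\sigma-T|\le C\varsigma|\epsilon|$.

On $I$, consider $T_\sigma-\bar\sigma T$, where $\bar\sigma$ is the conjugate of $\sigma$. This function is real-linear in $\epsilon$ and smooth in $\nu$. It vanishes at $\nu=1$, because $S=1/(1+L)$ gives $a_1S/(s^2+1)\to-\iota$ as $s\to\iota$. Hence $|T_\sigma-\bar\sigma T|\le C\varsigma|\epsilon|$ on $I$.

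Using Lemma 1(a), we obtain
$$|T_{\sigma_j}(\iota\nu)|\le g_j\exp\big(-\varsigma^2/2+C\varsigma|\sigma_j-1|\big),$$
with $g_j=1$ outside $I$ and $g_j=|\sigma_j|$ on $I$. Multiply over the $\ell=k-l$ edges. The product of the $g_j$ is $1$ or $R_l/R_k$. By Lemma 1(b), the total exponent is at most $-\ell\varsigma^2/2+C\varsigma\sqrt\ell\le C^2/2$. Finally, $R_l\le R_k+n\rho$. ∎

**Theorem 2 (Safety at the limit).** For even $m$, the law (9) has rate $\lambda_m$. In every formation satisfying Assumption 1:

(a) with the graph held fixed and collisions disregarded, every solution with all $|z_k(0)|<\eta$ exists for all time and is $O(e^{-\lambda't})$ for each $\lambda'<\lambda_m$;

(b) $\hat R\,\delta\ge c\mu n^{-4}$.

*Proof.* See Appendix B. ∎

**Corollary 1 (Optimal rate).** For even $m$, the largest rate of a scalable common law is $\lambda_m$. For odd $m$, the supremum of these rates lies in $[\lambda_{m-1},\lambda_m]$.

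*Proof.* Theorem 1, applied to (5), gives the upper bounds. Theorem 2 gives the lower bounds, after adding one decoupled fast state when $m$ is odd. ∎

**Remark 2 (The law of [1]).** If the roots of a real cubic $s^3+p_2s^2+p_1s+p_0$ have real parts at most $-\lambda<0$, then Vieta's formula gives
$$p_1\ge3\lambda^2.\tag{12}$$
The law of [1] has $p_1=\bar\omega^2$, so no gains give it a rate above $\bar\omega/\sqrt3$. For $m=0$, (9) is that law with
$$\kappa_{k1}=\frac{8\bar\omega}{3\sqrt3\,R_k},\qquad\kappa_{k2}=\frac{\bar\omega\eta^2}{6\sqrt3}.$$
With these gains, it is a fastest scalable common memoryless law.

## VI. Extension to individually tuned followers

Different followers might be tuned so that their resonances cancel. We now allow this for memoryless laws. Let $w_k=F_k(x_k)$, where $x_k:=(d_k-d_k^0,z_k)$ is the physical error. Each $F_k$ may depend on $n$ and on the whole formation.

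**Assumption 2 (Bounded slopes).** Each $F_k$ is $C^1$ near $0$, with $F_k(0)=0$ and $|\nabla F_k(0)|\le D$ for a fixed $D$.

Since $2R_s<|d_k^0|<\rho$, this amounts to a bound on the slopes with respect to the three measured angles. It permits gains of order $R_k$ on $\chi_k$, which (6) does not.

Let $\dot x=\mathcal Ax$ be the linearised chain, and let $\hat\Omega$ be the spectral radius of $\mathcal A$. The *overshoot* is $M:=\sup_{t\ge0}\|e^{t\mathcal A}\|$. By differentiability of the flow, for each $M'<M$ the nonlinear chain amplifies some arbitrarily small initial errors by more than $M'$.

**Theorem 3 (Individual tuning).** Fix $\lambda>1/\sqrt3$ and $\beta\in(1,2)$. Let Assumptions 1 and 2 hold, and let all eigenvalues of $\mathcal A$ have real part at most $-\lambda$. Then $\hat\Omega\le C\hat R^{1/2}$ and, for large $n$,
$$M\ge\frac cn\exp\big(c\,n\,\hat\Omega^{-\beta}\big).$$
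In particular, $M\ge\exp(n^{1/2-o(1)})$ if $\hat R=O(n)$, and $M\ge e^{cn}$ if $\hat\Omega$ is bounded.

*Proof.* See Appendix C. ∎

The condition $\hat R=O(n)$ holds whenever the leader's radius is $O(n)$. At $\lambda=1/\sqrt3$, the law of Remark 2 satisfies Assumption 2, and it has $M\le Cn^2\hat R$ by (3) and the linear part of (15) below. The threshold is therefore sharp in this class too. Theorem 3 concerns overshoot only and does not assert a collision.

**Remark 3 (Some bound on the slopes is needed).** Place all agents on a circle of radius $n\rho$, each behind its out-neighbour, with the spacings of (5). Then $\sigma_k=e^{\iota\theta_k}$, with $\theta_k>0$ of order $1/n$. Use Kleinman's feedback [12],
$$w_k=B_1^\top Q_k^{-1}y_k,\qquad Q_k:=\int_0^{\theta_k}B_{e^{\iota t}}B_{e^{\iota t}}^\top\,dt.$$
The open-loop matrix $A^o$ satisfies $A^oQ_k+Q_kA^{o\top}=B_1B_1^\top-B_{\sigma_k}B_{\sigma_k}^\top$. Hence, along the linearisation,
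$$\tfrac d{dt}\big(y_k^\top Q_k^{-1}y_k\big)=w_{k-1}^2-w_k^2-\big(w_{k-1}-B_{\sigma_k}^\top Q_k^{-1}y_k\big)^2,$$
and the sum of these quadratic forms does not increase.

Now set $t=\theta_k\tau$ and change basis so that $B_{e^{\iota t}}$ becomes $(1,\ \sin t/\theta_k,\ 2(1-\cos t)/\theta_k^2)$, which tends to $(1,\tau,\tau^2)$. This shows that the eigenvalues of $Q_k$ lie in $[c\theta_k^5,C\theta_k]$, so the overshoot is polynomial. It also shows that the rescaled closed loop tends to Kleinman's closed loop for a triple integrator, which is Hurwitz by controllability [12]. The rate is thus at least $cn$. By Theorem 3, the slopes must be unbounded.

## VII. Illustrative examples

The following values come from the formulas above.

| Memory states $m$ | Optimal rate | Time constant in revolutions |
|---|---|---|
| 0 | $0.577\,\bar\omega$ | 0.276 |
| 2 | $1.376\,\bar\omega$ | 0.116 |
| 4 | $2.077\,\bar\omega$ | 0.077 |

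*Case 1: A fast memoryless law.* The law $w_k=z_k+2\operatorname{Re}\chi_k-2\operatorname{Im}\chi_k$ has rate $1$, with $T=(3s^2+2s+1)/(s+1)^3$. Here $|T(\iota\sqrt2)|^2=11/9$. In the limit $\sigma\to1$, a run of 100 followers amplifies this frequency by about $2\times10^4$.

*Case 2: One oscillator.* For $m=2$, the law (9) has $\nu_2=2+\sqrt5$ and $(a_0,a_1,a_2)\approx(0.275,0.841,5.765)$. It is faster than the law of Case 1, and it is scalable.

## VIII. Conclusion

Among common smooth memoryless laws, the suitably tuned law of [1] cannot be made faster without making the safe neighbourhood exponentially small in the depth. An even number $m$ of memory states raises the limit from $\bar\omega/\sqrt3$ to exactly $\bar\omega\cot(\pi/(m+3))$. The threshold does not depend on the shape of the formation, because disjoint disks with bounded sensing range force most edge shapes towards $\sigma=1$.

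The exact value for odd $m$ remains open, as does the threshold for individually tuned laws with memory.

## Appendix: Proofs

### A. Proof of Theorem 1

We construct a growing approximate mode, aim it at a collision, and show that the nonlinear solution follows it. The mode is a Toeplitz pseudo-eigenvector in the sense of [13]. The last step adapts the instability argument of Guo and Strauss [14]. Write $A,B,K$ for the matrices at $\sigma=1$. The constants $C$ below do not depend on $R^*$, once $R^*$ is large.

By Lemma 2, $\|T\|_\infty>1$. So $\mathcal O:=\{s:\operatorname{Re}s>0,\ |T(s)|>1\}$ is nonempty, open and bounded. Let $\alpha_*:=\sup_{\mathcal O}\operatorname{Re}s$. Fix a non-real $s_0\in\mathcal O$ with $\alpha:=\operatorname{Re}s_0>3\alpha_*/4$, and fix $\Theta$ with $1<\Theta<|T(s_0)|$.

By Lemma 1, there is a run $k=b-\ell+1,\dots,b$ with $\ell\ge cn$ and all $R_k>R^*$. For large $R^*$, we have $|T_{\sigma_k}(s_0)|\ge\Theta$ on the run. Give all other followers zero initial error. Those before the run keep zero error, and those after it do not affect it. The run obeys
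$$\dot y=\mathcal Ay+f(y),\qquad\|f(y)\|\le C\|y\|^2\ \text{ for }\|y\|\le1/C.$$

*Step 1: Growth bound.* By the maximum principle and $T(\infty)=0$, there is $r>1$ with $r|T|<1$ on $\operatorname{Re}s\ge9\alpha_*/8$. Since
$$\det(sI-A-\zeta BK)=p(s)\big(1-\zeta T(s)\big),$$
the eigenvalues of $A+\zeta BK$ have real parts below $9\alpha_*/8$ when $|\zeta|=r$. By compactness, $|e^{t(A+\zeta BK)}|\le Ce^{5\alpha_*t/4}$ on this circle.

Let $\mathcal A_1$ be $\mathcal A$ with every $\sigma_k$ replaced by $1$. For $k\ge l$, block $(k,l)$ of $e^{t\mathcal A_1}$ is the coefficient of $\zeta^{k-l}$ in $e^{t(A+\zeta BK)}$. Cauchy's estimate bounds it by $Cr^{l-k}e^{5\alpha_*t/4}$. Summing over $l$ gives $\|e^{t\mathcal A_1}\|\le Ce^{5\alpha_*t/4}$. Since $\|\mathcal A-\mathcal A_1\|\le C/R^*$, Gronwall's inequality gives, for large $R^*$,
$$\|e^{t\mathcal A}\|\le Ce^{3\alpha_*t/2}.\tag{13}$$

*Step 2: Approximate mode.* Put $W_{b-1}:=1$. On the run, define
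$$W_{k-1}:=\frac{W_k}{T_{\sigma_k}(s_0)}\quad(k<b),\qquad Y_k:=(s_0I-A_{\sigma_k})^{-1}B_{\sigma_k}W_{k-1}\in\mathbb C^N.$$
Then $\|Y\|\le C$, and $K_{\sigma_k}Y_k=W_k$ for $k<b$. Only the first block of $(s_0I-\mathcal A)Y$ is nonzero, so
$$\|(s_0I-\mathcal A)Y\|\le C\Theta^{-\ell}.$$

*Step 3: Aiming.* By (3),
$$d_b=d_b^0+R_b\big(\sigma_bz_b-\chi_b+O(z_b^2)\big).\tag{14}$$
Regard $\sigma_bz_b-\chi_b$ as a linear map $E:\mathbb R^N\to\mathbb R^2$. At $\sigma_b=1$, the linearisation of (2) shows that the first three entries of $Y_b$ are
$$S(s_0)\Big(\frac{s_0}{s_0^2+1},\ \frac{-1}{s_0^2+1},\ \frac1{s_0}\Big),\qquad\text{so}\qquad EY_b=\frac{S(s_0)}{s_0(s_0^2+1)}\,(1,\ s_0).$$
Here $S(s_0)\ne0$, because $|T(s_0)|>1$, and $s_0$ is not real. Hence $h\mapsto\operatorname{Re}(hEY_b)$ is a real-linear isomorphism from $\mathbb C$ to $\mathbb R^2$. For large $R^*$, it remains one at the actual $\sigma_b$, with bounded inverse. Choose $h$ with $\operatorname{Re}(hEY_b)=-d_b^0/R_b$. Since $|d_b^0|<\rho$, we have $|h|\le C/R_b$.

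*Step 4: Nonlinear solution.* Set
$$\tau:=\frac{\ell\ln\Theta}{3\alpha_*},\qquad\tilde y(t):=\operatorname{Re}\big(hYe^{s_0(t-\tau)}\big),\qquad\phi(t):=\frac{e^{\alpha(t-\tau)}}{R_b}.$$
Then $\|\tilde y\|\le C\phi$. Let $y(0)=\tilde y(0)$. As long as $t\le\tau$ and $\|y-\tilde y\|\le\phi$, Duhamel's formula and (13) give
$$\begin{aligned}\|y(t)-\tilde y(t)\|&\le C\int_0^te^{3\alpha_*(t-t')/2}\big(\phi(t')^2+\Theta^{-\ell}\phi(t')\big)\,dt'\\&\le C\big(\phi(t)+\Theta^{-\ell/2}\big)\phi(t).\end{aligned}$$
We used $2\alpha>3\alpha_*/2$ and $e^{3\alpha_*\tau/2}=\Theta^{\ell/2}$. Since $\phi\le1/R^*$, the last bound is below $\phi(t)/2$ for large $R^*$ and $\ell$. By continuity, the solution exists and the estimate holds on all of $[0,\tau]$.

By (14) and the choice of $h$,
$$|d_b(\tau)|\le C\big(1/R^*+\Theta^{-\ell/2}\big).$$
Fixing $R^*$ large, and then taking $n$ large, makes this less than $2R_s$. Finally, $\hat R/R_b\le Cn$, so $\hat R\|y(0)\|\le Cne^{-\alpha\tau}\le R_se^{-cn}$. ∎

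### B. Proof of Theorem 2

Lemma 3 gives the rate.

(a) We use induction along the chain. Suppose that $w_{k-1}$ is continuous and $O(e^{-\lambda't})$ for all $\lambda'<\lambda$, as holds for $k=1$. Extend the Lyapunov function of [1] to
$$V:=\frac{a_1}2|\chi_k|^2-\frac{a_0\eta^2}2\ln\Big(1-\frac{z_k^2}{\eta^2}\Big)+\sum_{j=2}^J\frac{a_j}2|\psi_{kj}|^2.$$
By (2), (9) and (11),
$$\begin{aligned}\dot V&=w_k(w_{k-1}-w_k)+a_1w_{k-1}\operatorname{Re}\big(\overline{\chi_k}\,(\sigma_ke^{\iota z_k}-1)\big)\\&\le-\tfrac12w_k^2+\tfrac12w_{k-1}^2+C|w_{k-1}|(1+V).\end{aligned}$$
Gronwall's inequality bounds $V$. Hence $y_k$ stays in a compact subset of $\{|z_k|<\eta\}$, and $w_k\in L^2$. Since $\dot w_k$ is bounded, Barbalat's lemma gives $w_k\to0$.

Every limit of time shifts of $y_k$ therefore solves (2) and (11) with $w_k=w_{k-1}=0$. Along it, $z_k$ is constant, and $\chi_k,\psi_{k2},\dots,\psi_{kJ}$ rotate at distinct positive frequencies. The expression for $w_k$ in (9) vanishes identically, so all these variables are zero. Thus $y_k\to0$.

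For large $t$, we have $\dot y_k=Ay_k+O(|y_k|^2)+O(|w_{k-1}|)$, and $A$ has the single eigenvalue $-\lambda$. Gronwall's inequality now gives the stated decay of $y_k$ and $w_k$, which completes the induction.

(b) While $\|y\|\le\eta/2$,
$$\dot y_k=Ay_k+B_{\sigma_k}Ky_{k-1}+f_k,\qquad|f_k|\le C\big(|y_k|^2+|y_{k-1}|^2\big).$$
Let $r:=\|y(0)\|$ and
$$X(t):=\max_k\big(\|y_k\|_{L^2[0,t]}+\|y_k\|_{L^\infty[0,t]}\big).$$
The function $g_k:=e^{tA}y_k(0)+e^{tA}*f_k$ has both of these norms at most $C(r+X^2)$. Moreover,
$$y_k=g_k+e^{tA}*\big(B_{\sigma_k}Ky_{k-1}\big),\qquad Ky_k=\sum_{l=1}^kT_{\sigma_k}\cdots T_{\sigma_{l+1}}Kg_l.$$
Lemma 4 bounds the $L^2$ norm of the sum by $Cn^2(r+X^2)$. The first identity then gives, for some $C_1\ge1$,
$$X\le C_1n^2(r+X^2).\tag{15}$$
The function $X$ is continuous, with $X(0)=r$. If $r\le cn^{-4}$ with $c$ small, it follows that $X(t)\le2C_1n^2r<\eta/2$ for all $t$.

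Summing the edge errors from the leader gives $|c_k|\le n\hat RX$, and $\gamma_k$ differs from its desired value by at most $nX$. Hence
$$|P_k(t)-\bar P_ke^{\iota t}|\le2n\hat RX\le4C_1n^3\hat Rr.$$
Now let $\hat Rr\le c\mu n^{-4}$ with $c$ small. The earlier condition on $r$ holds, because $\mu/\hat R\le\rho/R_{\min}$. Each agent stays within less than $\mu/4$ of its desired position, so (4) is preserved. Convergence follows from (a). ∎

### C. Proof of Theorem 3

As in [6], we use a logarithmic frequency integral, which is additive along the chain. Here it has a fractional weight and an added point mass.

*Step 1: One follower.* With $\tilde d:=d_k-d_k^0$, the linearisation is
$$\dot{\tilde d}=-\iota\tilde d-\iota d_k^0w_k+\iota R_k\sigma_kz_k,\qquad\dot z_k=w_{k-1}-w_k,\qquad w_k=\kappa_0z_k+\operatorname{Re}(\kappa\tilde d),$$
where $|\kappa_0|,|\kappa|\le D$. Put $g=g_1+\iota g_2:=\iota\kappa R_k\sigma_k$ and $h=h_1+\iota h_2:=\iota\kappa d_k^0$. The transfer function from $w_{k-1}$ to $w_k$ is $G_k=U/p$, where $p$ is the characteristic polynomial and
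$$U=\kappa_0(s^2+1)+g_1s+g_2,\qquad p=U+s(s^2+h_1s+1+h_2).$$
Also,
$$|g|\le D\hat R,\qquad|h|\le D\rho,\qquad|h|\le\rho|g|/R_{k-1}.\tag{16}$$

Write $p=s^3+p_2s^2+p_1s+p_0$, and let $\Omega\ge\lambda$ be the largest modulus of its roots. Since $p_2=\kappa_0+h_1\le C$, all real parts lie in $[-C,-\lambda]$. If $\Omega>C$, it follows that
$$p=(s+b)(s+a)(s+\bar a),\qquad|a|=\Omega,\qquad b,\ \operatorname{Re}a\in[\lambda,C].\tag{17}$$
In that case, $\Omega^2\le p_1=g_1+1+h_2\le C\hat R$. This proves $\hat\Omega\le C\hat R^{1/2}$.

Let $\nu_0:=\sqrt3\lambda>1$, and define
$$\mathcal I(G):=\int_1^\infty\ln|G(\iota\nu)|\,\frac{d\nu}{\nu^{1+\beta}}.$$

*Step 2: Large poles.* By (17), $U=\kappa_0s^2+(\Omega^2+O(1))s+b\Omega^2$. Hence
$$|U(\iota\nu)|^2\ge\Omega^4(b^2+\nu^2)(1-C\Omega^{-2}).$$
For large $\Omega$ and all $\nu$, this gives
$$\ln|G_k(\iota\nu)|\ge-C\Omega^{-2}-\ln|1+\nu^2/a^2|.$$
Apply (1). The part of that integral over $[0,1]$ is $O(\Omega^{-2})$. As $\Omega\to\infty$, we have $|\arg a|\to\pi/2$, and $\cos(\pi\beta/2)<0$. So there is $\Omega_0$ such that
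$$\mathcal I(G_k)\ge c\,\Omega^{-\beta},\qquad\ln|G_k(\iota\nu_0)|\ge-C\Omega^{-2}\qquad(\Omega\ge\Omega_0).\tag{18}$$

*Step 3: Bounded poles.* Let $\Omega\le\Omega'$ for a fixed $\Omega'$. Then the coefficients of $p$ are bounded, and hence so is $g$. By (16), $h\to0$ uniformly as $R_k\to\infty$. For $h=0$, direct expansion gives
$$|U(\iota\nu)|^2-|p(\iota\nu)|^2=\nu^2(\nu^2-1)(2p_1-1-\nu^2).$$
By (12), $p_1\ge\nu_0^2$, so this is at least $\nu_0^2(\nu_0^2-1)^2$ at $\nu=\nu_0$. Consequently, there are $c(\Omega')>0$ and $R(\Omega')$ such that
$$\ln|G_k(\iota\nu_0)|\ge c(\Omega')\qquad\big(\Omega\le\Omega',\ R_k>R(\Omega')\big).\tag{19}$$
After enlarging $R(\Omega_0)$, we also have $g_1=p_1-1-h_2\ge(\nu_0^2-1)/2$ when $\Omega\le\Omega_0$ and $R_k>R(\Omega_0)$. The bounds $|U(\iota\nu)|\ge g_1\nu$ and $|p(\iota\nu)|\le(\nu+\Omega_0)^3$ then give $\mathcal I(G_k)\ge-C_0$ for a constant $C_0>0$.

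*Step 4: Combining the cases.* Put
$$Z:=\frac{C_0+1}{c(\Omega_0)},\qquad\mathcal J(G):=\mathcal I(G)+Z\ln|G(\iota\nu_0)|.$$
Since $\beta<2$, (18) provides $\Omega_1\ge\Omega_0$ such that $\mathcal J(G_k)\ge c\,\Omega^{-\beta}$ for $\Omega\ge\Omega_1$. Let $R_k>R^*:=\max\{R(\Omega_0),R(\Omega_1)\}$. If $\Omega_0\le\Omega\le\Omega_1$, the same bound follows from (18) and (19). If $\Omega\le\Omega_0$, then $\mathcal J(G_k)\ge1$. In all cases, $\mathcal J(G_k)\ge c\,\hat\Omega^{-\beta}$.

Let $G$ be the product of the $G_k$ over a run given by Lemma 1(c). By additivity,
$$(1/\beta+Z)\ln\|G\|_\infty\ge\mathcal J(G)\ge c\,n\,\hat\Omega^{-\beta}.\tag{20}$$

*Step 5: From gain to overshoot.* The input $w_{k-1}$ enters only $\dot z_k$, with coefficient $1$. So the impulse response of $G$ is bounded by $DM$, and $|G|\le DMn$ on the line $\operatorname{Re}s=1/n$.

We transfer this bound to the imaginary axis by the classical Bernstein–Walsh argument. Let $s_j$ be the at most $3n$ poles of $G$, counted with multiplicity. The function
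$$G(s)\prod_j\frac{s-s_j}{s-2/n+\bar s_j}$$
is bounded and analytic on $\operatorname{Re}s\le1/n$, and has modulus $|G|$ on the boundary line. It is therefore bounded by $DMn$ on that half-plane. On the imaginary axis, each factor of the product has modulus at least $(1+2/(n\lambda))^{-1}$. Hence $\|G\|_\infty\le e^{6/\lambda}DMn$, and (20) gives the bound on $M$.

If $\hat R=O(n)$, then $n\hat\Omega^{-\beta}\ge cn^{1-\beta/2}$, and $\beta$ may be taken arbitrarily close to $1$. ∎
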